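\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\numberwithin{equation}{section}

\title{Exact periodic regimes for the time crisis problem in planar periodic media with convex crisis zones and a small price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article deals with the minimization of the travel time plus $\eps$ times the time spent outside a set $K$. The data are smooth and periodic in space, the velocity sets are strongly convex neighborhoods of the origin, the complement of $K$ is strictly convex for the dynamics, and $\eps>0$ is small. A second-order analysis shows, in every dimension, that the usual transversality hypothesis fails on all long optimal trajectories in two situations. In the first one, the motion is in the direction of a smooth quasi-periodic torus of the minimal time problem whose flow is somewhere tangent to $\partial K$. In the second one, the dynamics does not depend on the state and $K$ contains no line. In the plane, we deduce in both situations that long optimal trajectories are funneled through finitely many points per cell. They follow periodic trajectories exactly, except during a bounded time. In the second situation, the limit shape is a polygon for every small $\eps>0$.
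\end{abstract}

\section{Introduction}

Consider a control system $\dot x=f(x,u)$, $u\in U$, in $\R^n$, and a closed set $K$ of desirable states. The \emph{time crisis} of a trajectory is the time that it spends in the complement $K^c$. We charge this time at a price $\eps>0$ on top of the travel time, which leads to the problem
\begin{equation}\label{TC}
\inf_{T,\,u(\cdot)}\ T+\eps\int_0^T \mathds{1}_{K^c}(x(t))\,\dd t, \tag{TC}
\end{equation}
with a given initial state and a distant target. The time crisis comes from viability theory \cite{DSP}. Free-time problems with such a mixed cost are studied in \cite{aseev}.

Because the integrand is discontinuous, optimality conditions are mostly derived for trajectories that meet $\partial K$ finitely many times and cross it transversally. Under this hypothesis, Bayen and Pfeiffer \cite{BP} obtained second-order necessary conditions, by a change of time related to \cite{DK}. They proposed two directions for further work: non-transverse trajectories and infinite horizons. First-order conditions under weaker hypotheses are now available \cite{aseev,BBR}. These conditions do not say when transversality actually holds, nor what long optimal trajectories look like.

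For smooth data that are periodic in space, the latter question belongs to Aubry--Mather and KAM theory. Near a state-independent dynamics, the optimal motion is quasi-periodic in most directions \cite{poschel}. In the plane, the limit shape of the reachable sets is strictly convex \cite{bangert,carneiro}. For twist maps, Shi and Xue \cite{SX} proved that almost every parameter has a rational rotation number when the minimal orbits are uniformly hyperbolic, and that this fails in the presence of a set of KAM circles of positive measure. Polygonal limit shapes are known in the plane for specially constructed media \cite{JTY2} and for chessboards with a large enough contrast \cite{ACM}; see \cite{JTY1} for higher dimensions.

The purpose of this paper is to show that an arbitrarily small price on convex crisis zones replaces quasi-periodic motion by a finite structure. Under hypotheses (H1)--(H2) below, and for small $\eps$, we prove the following.
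\begin{itemize}
\item In every dimension, transversality fails on every long optimal arc, both in the direction of a quasi-periodic torus with a tangency to $\partial K$, and for a state-independent dynamics when $K$ contains no line (Theorem \ref{thm-loss}).
\item In the plane, optimal trajectories of a given duration that lose transversality twice pass through a set with finitely many points per cell (Theorem \ref{thm-gates}).
\item In the plane, each such torus collapses: optimal trajectories in its direction coincide with periodic ones outside a set of times of bounded measure (Theorem \ref{thm-kam}).
\item In the plane, for a state-independent dynamics, \emph{every} direction has a periodic optimal regime. If moreover $K$ contains no line, the limit shape is a polygon (Theorem \ref{thm-poly}).
\end{itemize}
No hyperbolicity or genericity is assumed. To our knowledge, neither the collapse nor the polygonal shape at small contrast was known.

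The main tool is the free-time form of the second-order condition of \cite{BP}, tested on slowly modulated translations. Averaging a second-order condition along minimizers goes back to Hopf \cite{hopf}, and the destruction of invariant circles by glancing orbits to Mather \cite{mather}. For impenetrable convex obstacles, the reduction of planar shortest paths to a graph of common tangents is classical \cite{PV}. Here the zones are almost transparent and are crossed by optimal trajectories. It is the second-order condition that forces the tangencies.

Section \ref{sec-form} gives the assumptions and Section \ref{sec-prel} some preliminary properties. Section \ref{sec-second} contains the second-order analysis, in any dimension. The planar results are proved in Section \ref{sec-plane}.

\section{Formulation of the problem and assumptions}\label{sec-form}

In all that follows, $n\geq2$, $0\le\eps\leq1$, and periodic means $\Z^n$-periodic. The letters $c$ and $C$ denote positive constants that depend on the data but not on $\eps$. Admissible trajectories are the solutions of $\dot x\in F(x):=f(x,U)$.

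\begin{itemize}
\item[(H1)] The map $F$ is periodic, and each $F(x)$ is a compact convex neighborhood of $0$. The gauge $N(x,v):=\min\{r\ge0\,;\,v\in rF(x)\}$ is of class $C^\infty$ for $v\neq0$, and $D^2_{vv}(N^2)$ is positive definite there.
\end{itemize}

Set $H(x,p):=\max_{v\in F(x)}p\cdot v$. A \emph{geodesic} is the state component of a solution of $\dot x=H_p$, $\dot p=-H_x$ with $p\ne0$. It has \emph{unit speed}, that is, $N(x,\dot x)=1$. Along a curve, we write $\dot g$ and $\ddot g$ for the derivatives of $t\mapsto g(x(t))$.

\begin{itemize}
\item[(H2)] One has $K=\{g\le0\}$, where $g$ is periodic, of class $C^\infty$, takes both signs, and has no critical point on $\{g=0\}$. The crisis zones are strictly convex for the dynamics: along any geodesic, $g=\dot g=0$ implies $\ddot g<0$.
\end{itemize}

Both hypotheses are in force throughout the paper. For any $F$ satisfying (H1), a periodic array of small enough balls is an admissible set $K^c$. If $F$ does not depend on $x$, geodesics are straight lines, and (H2) asks the boundary of the zones to have positive curvature.

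For a Lipschitz curve $x$, define
$$
J_\eps(x):=\int\big(1+\eps\mathds{1}_{K^c}(x)\big)N(x,\dot x)\,\dd t,
$$
and let $d_\eps(y,y')$ be its infimum over the curves from $y$ to $y'$. The functional $J_\eps$ does not depend on the parametrization. For an admissible trajectory it is at most the cost in \eqref{TC}, with equality exactly at unit speed. Thus \eqref{TC} amounts to minimizing $J_\eps$. Minimizers exist, because $K^c$ is open and hence $J_\eps$ is lower semicontinuous.

\begin{defi}
An \emph{optimal trajectory} is a curve $x:[0,L]\to\R^n$ with unit speed such that $J_\eps(x)=d_\eps(x(0),x(L))$. A zero $t\in(0,L)$ of $g\circ x$ is a \emph{transverse crossing time} if $\dot g(t^-)$ and $\dot g(t^+)$ exist, are non-zero and have the same sign. Any other zero in $(0,L)$ is a \emph{non-transverse time}. The trajectory is \emph{transverse} if it has no non-transverse time.
\end{defi}

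Given a unit vector $\omega$, the long-run problem in the direction $\omega$ is the family
\begin{equation}\label{P}
\min\{J_\eps(x)\,;\ x(0)=x_0,\ \omega\cdot(x(T)-x_0)=R\},\qquad x_0\in\R^n,\ R>0, \tag{$\mathrm P_\omega$}
\end{equation}
where $T$ is free and solutions are taken with unit speed. A \emph{loop} is a non-constant curve whose displacement $k$ belongs to $\Z^n$. The \emph{limit shape} $B_\eps$ is the closed convex hull of the vectors $k/J_\eps(x)$, over all loops $x$. We define $\lambda_\eps(\omega)$ by
$$
1/\lambda_\eps(\omega):=\max_{b\in B_\eps}\omega\cdot b.
$$
The set $B_0$ is a compact neighborhood of $0$, and $(1+\eps)^{-1}B_0\subset B_\eps\subset B_0$. Hence $c\le\lambda_\eps\le C$ and
\begin{equation}\label{lip}
|\lambda_\eps(\omega)\omega-\lambda_0(\bar\omega)\bar\omega|\le C(\eps+|\omega-\bar\omega|).
\end{equation}
Lemma \ref{lem-excess} will show that the value of \eqref{P} is $\lambda_\eps(\omega)R+O(1)$.

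\begin{defi}
A \emph{periodic regime} for $\omega$ is the periodic extension of a loop $x$, with unit speed and displacement $k$, such that $J_\eps(x)=\lambda_\eps(\omega)\,\omega\cdot k$.
\end{defi}

The next hypothesis concerns a direction $\bar\omega$ and is assumed only where stated. It says that the minimal time problem has a quasi-periodic invariant torus.
\begin{itemize}
\item[(Q)] There is a $C^\infty$ function $\phi$ such that $\phi(x)-\lambda_0(\bar\omega)\bar\omega\cdot x$ is periodic and $H(x,\nabla\phi(x))=1$. A $C^\infty$ diffeomorphism commuting with integer translations maps the field $H_p(x,\nabla\phi(x))$ to a constant vector $e$ with rationally independent coordinates. This field is tangent to $\partial K$ at some point.
\end{itemize}
Under (Q) we work in the coordinates where the field equals $e$. This preserves (H1)--(H2) and changes displacements by a bounded amount.

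\begin{rem}
KAM theory provides such tori for most directions when $F$ is close to a state-independent dynamics. The tangency is automatic if $K^c$ has a bounded component: maximize on its closure a non-zero linear form that vanishes on $e$. For $\eps=0$, there is no periodic regime for $\bar\omega$, since it would be an integral curve of $e$.
\end{rem}

\section{Preliminary properties of optimal trajectories}\label{sec-prel}

We use the following standard facts \cite{BCS}. A geodesic is determined by one position and velocity. Short geodesics are the unique minimizers of $J_0$ between their endpoints. For close distinct points, $\nabla_yd_0(y,y')=-N_v(y,v)$, where $v$ is the initial velocity of the short geodesic from $y$ to $y'$. Optimal trajectories are injective, and they are geodesics away from $\partial K$. The strong convexity of $N^2$ gives
\begin{equation}\label{strong}
1-N_v(x,v)\cdot v'\geq c|v-v'|^2\qquad\text{if }N(x,v)=N(x,v')=1.
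\end{equation}
By (H2) and compactness, there is $\delta_0>0$ such that, along any geodesic,
\begin{equation}\label{conc}
|\ddot g|\le C,\qquad\text{and}\qquad |g|+|\dot g|\le\delta_0\ \Longrightarrow\ \ddot g\le-\delta_0 .
\end{equation}

\begin{lem}\label{lem-dur}
{\rm(i)} There is $r_0\in(0,1]$ such that every non-trivial geodesic arc in $K$ with both ends on $\partial K$ lasts more than $r_0$.

{\rm(ii)} For $y,y'\in K$, one has $d_\eps(y,y')\le N(y,y'-y)+C|y-y'|^2$.

{\rm(iii)} On an optimal trajectory, an arc in $K^c$ with both ends on $\partial K$ lasts at least $c\eps$.

In particular, if $\eps>0$ and $x$ is optimal, the zero set of $g\circ x$ has finitely many connected components.
\end{lem}

\begin{proof}
(i) On a short geodesic with both ends on $\partial K$, Rolle's theorem shows that $g$ and $\dot g$ are small. By \eqref{conc}, $g$ is strictly concave along it, hence positive between the ends.

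(ii) We may assume that $h:=|y-y'|$ is small. One has $g\le Ch^2$ on the segment $[y,y']$. If the segment meets $K^c$, it is close to $\partial K$, and a shift by $-C'h^2\nabla g(y)$ moves it into $K$. The shifted segment costs $N(y,y'-y)+O(h^2)$, and connecting its ends to $y$ and $y'$ costs $O(h^2)$.

(iii) If the arc lasts $\ell\le1$, then (ii) gives $(1+\eps)\ell\le\ell+C\ell^2$.
\end{proof}

\begin{lem}\label{lem-comp}
For fixed $\eps$ and $L$, a uniform limit of optimal trajectories on $[0,L]$ is an optimal trajectory.
\end{lem}

\begin{proof}
Both $\int N$ and $\int\mathds 1_{K^c}N$ are lower semicontinuous, and $d_\eps$ is continuous. So the limit $x$ minimizes $J_\eps$, and $\int N$ converges along the sequence. Thus $\int_0^LN(x,\dot x)\,\dd t=L$. Since $N(x,\dot x)\le1$, the limit has unit speed.
\end{proof}

Define the \emph{excess} of a curve $x$ with displacement $\Delta x$ by
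$$
E(x):=J_\eps(x)-\lambda_\eps(\omega)\,\omega\cdot\Delta x .
$$
It is additive under concatenation and non-negative on loops. The following estimate is of a classical type (compare \cite{burago}).

\begin{lem}\label{lem-excess}
Every curve satisfies $E\ge-C$. Every arc of a solution of \eqref{P} satisfies $E\le C$. The constant does not depend on $\omega$, $x_0$ or $R$.
\end{lem}

\begin{proof}
Any curve can be closed into a loop by a segment of length at most $\sqrt n$. This gives the lower bound.

Let $m(R)$ be the infimum of $J_\eps$ over all curves with $\omega\cdot\Delta x=R$. A loop with $\omega\cdot k>0$, repeated $i$ times, contains $\lfloor i\,\omega\cdot k/R\rfloor$ consecutive such curves. Letting $i\to\infty$ and optimizing over loops gives $m(R)\le\lambda_\eps(\omega)R$. After an integer translation and the addition of two bounded segments, any such curve is admissible in \eqref{P}. Hence solutions satisfy $E\le C$. The bound for their arcs follows from additivity and the lower bound.
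\end{proof}

\section{Second-order analysis: case of an arbitrary dimension}\label{sec-second}

\subsection{Second-order condition along a transverse trajectory}

Let $\eps>0$, and let $x:[0,L]\to\R^n$ be optimal and transverse. Denote its crossing times by $t_j$ and set $z_j:=x(t_j)$. Define
$$
\beta:=1+\eps\mathds 1_{K^c}(x),\qquad p:=\beta N_v(x,\dot x).
$$
Between crossing times one has $H(x,p)=\beta$, $\dot x=H_p(x,p)$ and $\dot p=\beta N_x(x,\dot x)=-H_x(x,p)$. We write $[\,\cdot\,]_j$ for the jump at $t_j$. The one-sided values of $(\dot x,p)$ at $t_j$ are $(v_j,p_j)$ on the side of $K^c$ and $(v'_j,p'_j)$ on the side of $K$. The normal speeds are
$$
a_j:=|\nabla g(z_j)\cdot v_j|,\qquad a_j':=|\nabla g(z_j)\cdot v'_j|.
$$

The next lemma is the free-time counterpart of the conditions of \cite{BP}. As there, the variations keep the crossing times fixed.

\begin{lem}\label{lem-second}
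One has $[p]_j=\mu_j\nabla g(z_j)$, where
\begin{equation}\label{mu}
\mu_ja_j'\le\eps\le\mu_ja_j,\qquad 0<\mu_j\le C\sqrt\eps,\qquad|v_j-v_j'|\le C\mu_j .
\end{equation}
Let $W:[0,L]\to\R^n$ and $\tau:[0,L]\to\R$ be piecewise smooth, with compact support in $(0,L)$. Assume that $\tau$ and $V:=W+\tau\dot x$ are continuous, and that each $V_j:=V(t_j)$ is tangent to $\partial K$. Then
\begin{equation}\label{Omega}
0\le\int_0^L\beta\,D^2N(x,\dot x)(W,\dot W)^2\,\dd t+\sum_jb_j,
\end{equation}
where the integral is taken arc by arc and
$$
b_j:=\mu_jD^2g(z_j)(V_j,V_j)-\big[2\tau\,\dot p\cdot V-\tau^2\,\dot p\cdot\dot x\big]_j .
$$
\end{lem}

\begin{proof}
Choose smooth bump functions $\zeta_j$ with $\zeta_j(t_i)=\delta_{ij}$. By the implicit function theorem, there are smooth functions $\theta_j(s)=O(s^2)$ such that
$$
x_s:=x+sV+\sum_j\theta_j(s)\zeta_j\nabla g(z_j)
$$
satisfies $g(x_s(t_j))=0$ for all $j$. Moreover $\theta_j''(0)|\nabla g(z_j)|^2=-D^2g(z_j)(V_j,V_j)$. Since $x_s\to x$ in $W^{1,\infty}$ and $x$ is transverse, $g\circ x_s$ has the sign of $g\circ x$ for small $s$. Therefore $J_\eps(x_s)=\int\beta N(x_s,\dot x_s)\,\dd t$, and this smooth function of $s$ is minimal at $0$.

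Its first derivative is $-\sum_j[p]_j\cdot V_j$. The tangent vectors $V_j$ being arbitrary, we get $[p]_j=\mu_j\nabla g(z_j)$. Its second derivative is then
\begin{equation}\label{Omega0}
\int_0^L\beta D^2N(V,\dot V)^2\,\dd t+\sum_j\mu_jD^2g(z_j)(V_j,V_j)\ \ge0 .
\end{equation}
By homogeneity, $N_{vv}\dot x=0$ and $N_{xv}\dot x=N_x$. Along the variation $Y:=\tau\dot x$, the derivatives of $\beta N_v$ and $\beta N_x$ are thus $\tau\dot p$ and $\frac{\dd}{\dd t}(\tau\dot p)$. For any field $X$, it follows that
$$
\beta D^2N\big((Y,\dot Y),(X,\dot X)\big)=\tfrac{\dd}{\dd t}(\tau\dot p\cdot X).
$$
Writing $W=V-Y$, we obtain on each arc
$$
\beta D^2N(V,\dot V)^2=\beta D^2N(W,\dot W)^2+\tfrac{\dd}{\dd t}\big(2\tau\dot p\cdot V-\tau^2\dot p\cdot\dot x\big).
$$
This turns \eqref{Omega0} into \eqref{Omega}.

It remains to prove \eqref{mu}. One has $p_j-p_j'=\pm\mu_j\nabla g(z_j)$, with the sign of $\dot g$ at $t_j$. The convexity of $H$ in $p$ gives
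$$
\mu_ja'_j=(p_j-p_j')\cdot v'_j\le H(z_j,p_j)-H(z_j,p_j')=\eps\le(p_j-p_j')\cdot v_j=\mu_ja_j .
$$
In particular $\mu_j>0$. The strong convexity of $H^2$ gives $(1+\eps)^2-1\ge2\mu_ja_j'+c\mu_j^2$, so $\mu_j\le C\sqrt\eps$. The last bound holds because $H_p$ is Lipschitz on $\{1\le H\le2\}$.
\end{proof}

We now test \eqref{Omega} on modulated translations.

\begin{prop}\label{prop-stab}
Let $\eps>0$ be small enough and let $x$ be as above. Let $\chi$ be continuous, piecewise affine and zero outside $[1,L-1]$, and set $\chi_j:=\chi(t_j)$.

{\rm(i)} If $F$ does not depend on $x$, then
\begin{equation}\label{S1}
\eps\sum_j\chi_j^2\le C\int_0^L\dot\chi^2\,\dd t .
\end{equation}

{\rm(ii)} Under {\rm(Q)},
\begin{equation}\label{S2}
\eps\sum_j\frac{\chi_j^2}{a_j^3}\le C\int_0^L\Big(\dot\chi^2+\big(\eps+|\dot x-e|^2\big)\chi^2\Big)\dd t .
\end{equation}
\end{prop}

\begin{proof}
Let $w$ be a vector of the canonical basis, and set
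$$
\tau_j:=-\chi_j\frac{\nabla g(z_j)\cdot w}{\nabla g(z_j)\cdot v_j},\qquad V_j:=\chi_jw+\tau_jv_j,\qquad m_j:=\tau_j(v_j-v'_j).
$$
Then $V_j$ is tangent to $\partial K$, and $|m_j|\le C\mu_j|\tau_j|$.

If $\chi_j\neq0$, the arc in $K$ adjacent to $t_j$ lasts at least $r_0$, by Lemma \ref{lem-dur}. Let $I_j$ be its subinterval of length $r_0/2$ adjacent to $t_j$. These intervals do not overlap. Let $\psi_j$ be affine on $I_j$, equal to $1$ at $t_j$ and to $0$ at the other end, and zero outside $I_j$. We take $W:=\chi w+\sum_jm_j\psi_j$ and any piecewise affine $\tau$ with compact support and $\tau(t_j)=\tau_j$. The field $W+\tau\dot x$ equals $V_j$ on both sides of $t_j$, so \eqref{Omega} applies.

(i) Here $\dot p=0$ and $D^2N=N_{vv}$. The integral in \eqref{Omega} is at most $C\int\dot\chi^2+C\sum_j\mu_j^2\tau_j^2$. By (H2), $b_j\le-c\mu_j|V_j|^2$. Also $\tau_j^2\le C(|V_j|^2+\chi_j^2)$.

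We sum over the $n$ vectors $w$. The map $w\mapsto V_j$ is $\chi_j$ times a projection onto a hyperplane, so $\sum_w|V_j|^2\ge\chi_j^2$. Since $\mu_j\le C\sqrt\eps$, the terms $\mu_j^2\tau_j^2$ are absorbed for small $\eps$. We obtain $\sum_j\mu_j\chi_j^2\le C\int\dot\chi^2$, and \eqref{S1} follows from $\mu_j\ge\eps/a_j\ge c\eps$.

(ii) Set $\tilde N(x,v):=N(x,v)-\nabla\phi(x)\cdot v$. By (Q), $\tilde N(x,e)=0$ and $\tilde N_v(x,e)=0$ for all $x$. If $N(x,v)=1$, Taylor's formula and \eqref{strong} give
\begin{equation}\label{tilde}
|\tilde N_{xx}|+|\tilde N_{xv}|^2\le C|v-e|^2,\qquad\tilde N\ge c|v-e|^2 .
\end{equation}
On each arc,
$$
\beta D^2N(W,\dot W)^2=D^2\tilde N(W,\dot W)^2+(\beta-1)D^2N(W,\dot W)^2+\tfrac{\dd}{\dd t}D^2\phi(x)(W,W).
$$
The last term contributes jumps of size $O(|m_j||\chi_j|+|m_j|^2)$. The integral in \eqref{Omega} is therefore at most
\begin{equation}\label{bulk}
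C\mathcal I+C\sum_j\big(\mu_j^2\tau_j^2+\mu_j|\tau_j\chi_j|\big),
\end{equation}
where $\mathcal I$ is the integral in \eqref{S2}.

We turn to $b_j$. From $[p]_j=\mu_j\nabla g$ we get, with derivatives of $H$ taken at $(z_j,p_j)$,
$$
[\dot p]_j=-\mu_jH_{xp}\nabla g+O(\mu_j^2),\qquad[\dot x]_j=\mu_jH_{pp}\nabla g+O(\mu_j^2).
$$
Let $\dot p_j$, $\ddot x_j$ and $\ddot g_j$ denote values on the side of $K^c$, so that $\ddot x_j=H_{px}v_j+H_{pp}\dot p_j$. Up to errors $O(\mu_j^2\tau_j^2+\mu_j|\tau_j\chi_j|)$, we have
$$
-\big[2\tau\dot p\cdot V-\tau^2\dot p\cdot\dot x\big]_j=\tau_j^2\big(\dot p_j\cdot[\dot x]_j-[\dot p]_j\cdot v_j\big)=\mu_j\tau_j^2\,\nabla g\cdot\ddot x_j .
$$
Since $\ddot g_j=D^2g(v_j,v_j)+\nabla g\cdot\ddot x_j$, this gives
$$
b_j\le\mu_j\tau_j^2\,\ddot g_j+C\mu_j\big(\mu_j\tau_j^2+|\tau_j\chi_j|+\chi_j^2\big).
$$
If $a_j\le\delta_0$, then $\ddot g_j\le-\delta_0$ by \eqref{conc}. Otherwise $|\tau_j|\le C|\chi_j|$. In both cases, for small $\eps$, Young's inequality bounds the sum of $b_j$ and of the $j$-th term of \eqref{bulk} by $\mu_j(C\chi_j^2-\frac12\delta_0\tau_j^2)$. As $\sum_w\tau_j^2=\chi_j^2|\nabla g(z_j)|^2/a_j^2$, summing over $w$ yields
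$$
\sum_j\mu_j\chi_j^2\big(a_j^{-2}-C_1\big)\le C\mathcal I
$$
for some constant $C_1$.

If $a_j^{-2}\ge2C_1$, the $j$-th term is at least $\frac12\eps\chi_j^2a_j^{-3}$, by \eqref{mu}. Otherwise $a_j\geq c$. Then \eqref{mu} gives $a_j'\ge c/2$ and $\mu_j\le C\eps$, so the term is at least $\eps\chi_j^2(\frac12a_j^{-3}-C)$. Finally $\chi_j^2\le C\int_{I_j}(\chi^2+\dot\chi^2)$, whence $\eps\sum_j\chi_j^2\le C\mathcal I$. This proves \eqref{S2}.
\end{proof}

\subsection{Loss of transversality}

\begin{thm}\label{thm-loss}
Let $n\ge2$ and assume {\rm(H1)--(H2)}.

{\rm(i)} Suppose that $F$ does not depend on $x$. There are $\eps_0,C>0$ such that, for $0<\eps\le\eps_0$ and $L_0\ge1$, every optimal trajectory of duration $CL_0\eps^{-1/2}$ has a non-transverse time or contains a straight segment of duration $L_0$ that avoids $\partial K$. If $K$ contains no line, there is no such segment for $L_0$ large enough.

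{\rm(ii)} Suppose that $\bar\omega$ satisfies {\rm(Q)}. There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $|\omega-\bar\omega|\le\eps$, every arc of duration $1/\eps$ of every solution of \eqref{P} has a non-transverse time.
\end{thm}

\begin{proof}
Let $x$ be optimal and transverse on $[0,L]$, with $L$ large. We take $0\le\chi\le1$, equal to $1$ on the middle third of $[0,L]$, with $\int\dot\chi^2\le C/L$.

(i) If $x$ contains no such segment and $L\ge12L_0$, the middle third contains at least $cL/L_0$ crossing times. Then \eqref{S1} gives $L^2\le CL_0/\eps$, which proves the first claim.

If arbitrarily long segments avoid $\partial K$, periodicity and compactness provide a line in $\{g\le0\}$ or in $\{g\ge0\}$. The second case never occurs. Indeed, let $v$ be the direction of such a line. The continuous function $y\mapsto\inf_tg(y+tv)$ takes a negative value and a non-negative one, so it vanishes somewhere. By compactness, there is then a line along which $g$ attains the minimum value $0$. This contradicts (H2).

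(ii) Let $x$ be a transverse arc of a solution of \eqref{P}, with $L=1/\eps$. By \eqref{tilde}, \eqref{lip} and Lemma \ref{lem-excess},
\begin{equation}\label{close}
c\int_0^L|\dot x-e|^2\,\dd t\le L-\phi(x(L))+\phi(x(0))\le E(x)+C\eps L+C\le C .
\end{equation}
Hence the right-hand side of \eqref{S2} is bounded by a constant $C_2$. We show that the left-hand side is large. Let $\delta>0$ be small. The constants $c$ and $C$ below do not depend on $\delta$.

\emph{Step 1: lines of direction $e$ have many shallow crises.} Let
$$
S_\delta:=\{z\in\partial K\,;\,\delta<\nabla g(z)\cdot e<2\delta\}.
$$
Lines of direction $e$ are geodesics. At a point where $e$ is tangent to $\partial K$, the function $\nabla g\cdot e$ on $\partial K$ vanishes, and its derivative along $e$ is $D^2g(e,e)<0$. Thus $S_\delta$ has area at least $c\delta$ in the torus $\R^n/\Z^n$.

Two passages of a line $y+te$ through $S_\delta$ are more than $r_0$ apart, by Lemma \ref{lem-dur}(i). The open flow box $S_\delta+(0,r_0)e$ is therefore embedded in the torus, and its volume is at least $c\delta^2$. The linear flow is uniquely ergodic. So there is $\Theta=\Theta(\delta)$ such that every line $y+te$ meets $S_\delta$ at least $c\delta^2\Theta$ times for $t\in[1,\Theta-1]$.

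Let $t_0$ be one of these times. By \eqref{conc}, $g(y+te)\le-c\delta^2$ at $t_0-\delta$ and at $t_0+C\delta$, and $g(y+te)\ge c\delta^2$ at some time in between.

\emph{Step 2: so does $x$.} Divide the middle third of $[0,L]$ into blocks of duration $\Theta$, discarding a remainder. Call a block good if $\int|\dot x-e|^2\le\eta$ on it. On a good block, $x$ stays within $\sqrt{\eta\Theta}$ of a line $y+te$. Choose $\eta=\eta(\delta)$ so small that the three signs found in Step 1 persist along $x$.

Each passage of the line through $S_\delta$ then gives a separate arc of $x$ in $K^c$, with both ends on $\partial K$ and duration at most $C\delta$. By Rolle's theorem and \eqref{conc}, $a_j\le C\delta$ at its ends. A good block thus contributes at least $c\delta^2\Theta\cdot\delta^{-3}=c\Theta/\delta$ to $\sum_j\chi_j^2a_j^{-3}$.

By \eqref{close}, at most $C/\eta$ blocks are not good. For $\eps$ small, depending on $\delta$, there are at least $L/(6\Theta)$ good blocks. Then \eqref{S2} gives $c/\delta\le C_2$. This is false if $\delta$ was chosen small enough.
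\end{proof}

\section{Reduction to a finite graph: case of the plane}\label{sec-plane}

From now on $n=2$ and $\eps>0$. By Lemma \ref{lem-dur} and injectivity, an optimal trajectory is a finite concatenation of geodesic arcs and of arcs of the curve $\partial K$. In particular, it is piecewise smooth.

\subsection{Merging of optimal trajectories}

We first show that transversality cannot be lost at the beginning or at the end of a crisis.

\begin{lem}\label{lem-cross}
Let $\eps$ be small enough and let $x:[0,L]\to\R^2$ be optimal. Every endpoint in $[1,L-1]$ of a component of $\{g\circ x>0\}$ is a transverse crossing time. Consequently, if $t\in[2,L-2]$ is a non-transverse time, then $x([t-r_0,t+r_0])\subset K$.
\end{lem}

\begin{proof}
The hypotheses are invariant under time reversal, so it suffices to treat a left endpoint $t$. Set $z:=x(t)$ and $v^\pm:=\dot x(t^\pm)$. By (H2), $\nabla g(z)\cdot v^+>0$.

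Suppose that $x$ is in $K^c$ just before $t$. Then $v^-\ne v^+$, so $N(z,v^-+v^+)<2$. For small $h$, the segment from $x(t-h)$ to $x(t+h)$ costs less than $2(1+\eps)h$, which contradicts optimality. Hence $x$ is in $K$ just before $t$, and $\nabla g(z)\cdot v^-\ge0$. We must exclude equality.

Fix a small $\rho>0$. As $h\downarrow0$,
$$
h+(1+\eps)\rho\le(1+\eps)\,d_0(x(t-h),x(t+\rho))=(1+\eps)\big(\rho+hN_v(z,v^+)\cdot v^-\big)+o(h).
$$
Therefore
\begin{equation}\label{snell}
(1+\eps)\big(1-N_v(z,v^+)\cdot v^-\big)\le\eps,
\end{equation}
and $|v^+-v^-|\le C\sqrt\eps$ by \eqref{strong}.

Assume that $v^-$ is tangent to $\partial K$. Let $z(s)$ parametrize $\partial K$ with unit speed, with $z(0)=z$ and $\dot z(0)=v^-$. By \eqref{conc}, the crisis lasts $O(\sqrt\eps)$ and ends at a point $z(s_1)$ with $0<s_1\le C\sqrt\eps$. For $0\le s<s_1$, let $v(s)$ be the initial velocity of the short geodesic from $z(s)$ to $z(s_1)$, so that $v(0)=v^+$. Set
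$$
q(s):=1-N_v(z(s),v(s))\cdot\dot z(s).
$$
This geodesic lasts $(s_1-s)(1+O(s_1))$. Along it, $\ddot g=-\kappa(1+O(s_1))$, where $-\kappa\le-\delta_0$ is the initial value of $\ddot g$ on the geodesic issued from $(z,v^-)$. Hence
$$
\nabla g(z(s))\cdot v(s)=\tfrac\kappa2(s_1-s)(1+O(s_1)).
$$
Near $\dot z(s)$, the quantity $\nabla g(z(s))\cdot v$ is a coordinate on the curve $\partial F(z(s))$. By \eqref{strong}, the function $v\mapsto1-N_v(z(s),v)\cdot\dot z(s)$ has a non-degenerate minimum $0$ at $\dot z(s)$. It follows that $q(s)=m(s_1-s)^2(1+O(s_1))$, with $m>0$ independent of $s$. For small $\eps$, \eqref{snell} then yields
$$
(1+\eps)q(s)\le2\eps(1-s/s_1)^2 .
$$
The function $\Phi(s):=s+(1+\eps)d_0(z(s),z(s_1))$ satisfies $\Phi'=(1+\eps)q-\eps$. Thus $\Phi(s_1)-\Phi(0)\le-\eps s_1/3<0$. But $\Phi(0)$ is the cost of the crisis, and $\Phi(s_1)$ is the cost of the boundary arc with the same ends. This contradicts optimality.

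For the last claim, suppose that $x$ is in $K^c$ at some time within $r_0$ of $t$. The nearest endpoint of a crisis is transverse. Between it and $t$ there is then a component of $\{g\circ x<0\}$ of duration at most $r_0$, which contradicts Lemma \ref{lem-dur}(i).
\end{proof}

A \emph{set of gates} is a periodic subset of $\partial K$ with finitely many points in $[0,1]^2$.

\begin{thm}\label{thm-gates}
Let $n=2$ and assume {\rm(H1)--(H2)}. There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $L\ge5$, there is a set of gates $Z$ with the following property. Every optimal trajectory on $[0,L]$ with two non-transverse times $t_1,t_2\in[2,L-2]$ such that $t_2-t_1\ge1$ passes through $Z$.
\end{thm}

\begin{proof}
Let $\mathcal X$ be the set of such trajectories with $x(0)\in[0,1]^2$. By Lemma \ref{lem-cross}, they stay in $K$ within time $r_0$ of $t_1$ and $t_2$, and this passes to uniform limits. With Lemma \ref{lem-comp}, it follows that $\mathcal X$ is compact.

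For $x\in\mathcal X$, let $Z_x$ be the finite set of the points $x(t_*)$, where $t_*$ ranges over the midpoints of the components of $\{g\circ x=0\}$. It suffices to show that all trajectories of $\mathcal X$ close to $x$ meet $Z_x$. A finite subcover and integer translations then give $Z$.

Let $x_i\to x$ in $\mathcal X$, with non-transverse times $t^i_1\to t_1$ and $t_2^i\to t_2$. We prove that $x_i$ meets $Z_x$ for large $i$. In Steps 1 and 2, $t^i\to t$ stands for either sequence, $I$ is the component of $\{g\circ x=0\}$ containing $t$, and $t_*$ is its midpoint.

\emph{Step 1: if $I$ is not a point, then $x_i$ passes through $x(t_*)$.} Take $\rho>0$ so small that $[t_*-3\rho,t_*+3\rho]\subset I$ and that $4\rho$ is less than both lower bounds of Lemma \ref{lem-dur}. For large $i$, $g\circ x_i$ vanishes somewhere in $[t_*-2\rho,t_*-\rho]$. Otherwise, $x$ would be a limit of geodesics on this interval, hence a geodesic contained in $\partial K$, against (H2). The same holds in $[t_*+\rho,t_*+2\rho]$. By Lemma \ref{lem-dur}, $x_i$ stays on $\partial K$ between these two zeros. Being close to $x$, it runs along $\partial K$ from a point before $x(t_*)$ to a point after it.

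\emph{Step 2: if $I=\{t\}$, then $x_i$ meets $x$ at a point tending to $x(t)$.} The trajectory $x$ lies in $K$ near $t$. By Lemma \ref{lem-dur}(ii), a corner at $t$ could be cut with a gain. So $x$ is a single geodesic near $t$, tangent to $\partial K$ at $x(t)$.

Choose local coordinates $(\sigma,y)$ on a small box in which $x(t+\sigma)=(\sigma,0)$ and $\partial_yg<0$. We have $g(\sigma,0)\le0$ and $g(0,0)=0$. Hence the points of $\partial K$ in the box satisfy $y\le0$, and the points of $K$ with $\sigma=0$ satisfy $y\ge0$.

At time $t^i$, the trajectory $x_i$ is on $\partial K$, so $y\le0$. It also crosses $\{\sigma=0\}$ at a time tending to $t$. It is then in $K$ by Lemma \ref{lem-cross}, so $y\ge0$. Between these two times it meets $\{y=0\}$, which is an arc of $x$.

\emph{Step 3: conclusion.} By Step 1, we may assume that $t_1$ is an isolated zero of $g\circ x$. The component containing $t_2$ then lies strictly after $t_1$. By Steps 1 and 2, $x_i$ and $x$ have two common points $y_1$ and $y_2$, with $y_1\to x(t_1)$. Since $x$ is injective and $x_i\to x$, both trajectories visit $y_1$ before $y_2$.

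If $y_1=x(t_1)$, we are done. Otherwise $y_1$ is in the interior of $K$. The two arcs from $y_1$ to $y_2$ have the same cost. Following $x$ up to $y_1$ and then $x_i$ up to $y_2$ therefore gives an optimal trajectory, which is a geodesic near $y_1$. Thus $x$ and $x_i$ have the same velocity at $y_1$. They follow the same geodesic, forward and backward, until it reaches $\partial K$. In particular $x_i$ passes through $x(t_1)\in Z_x$.
\end{proof}

\subsection{Periodic regimes}

\begin{defi}
A direction $\omega$ has the \emph{exact turnpike property} if there is $M$, independent of $x_0$ and $R$, such that every solution of \eqref{P} consists, outside a set of times of measure at most $M$, of arcs of periodic regimes for $\omega$ with period at most $M$.
\end{defi}

The remaining argument is the usual decomposition of a walk in a finite graph into cycles.

\begin{prop}\label{prop-graph}
Let $\eps$ be as in Theorem \ref{thm-gates}, let $L_1>0$, and let $\mathcal O$ be a set of directions. Assume that, for $\omega\in\mathcal O$, every arc of duration $L_1$ of every solution of \eqref{P} has a non-transverse time. Then each $\omega\in\mathcal O$ has the exact turnpike property. Moreover, there is a finite family of loops that contains a periodic regime for each $\omega\in\mathcal O$.
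\end{prop}

\begin{proof}
Let $Z$ be given by Theorem \ref{thm-gates} for $L:=2L_1+5$. An arc of duration $L$ of a solution has non-transverse times in $[2,2+L_1]$ and in $[3+L_1,3+2L_1]$. Hence it meets $Z$.

Consider the finite directed graph with vertex set $Z/\Z^2$ whose edges are the pairs $(z,z')\in Z^2$ with $0<d_\eps(z,z')\le6L$, modulo integer translations. Give each edge the excess of an optimal trajectory from $z$ to $z'$. Concatenating such trajectories along a cycle produces a loop. There are finitely many simple cycles, and we fix one loop for each. This family does not depend on $\omega$. For a given $\omega\in\mathcal O$, there is $\eta>0$ such that the excess of each simple cycle is either $0$ or at least $\eta$.

Let $x$ solve \eqref{P} on $[0,T]$. Choose times $s_i\in[2iL,(2i+1)L]$ with $x(s_i)\in Z$, for all $i$ such that $(2i+1)L\le T$. The arcs between consecutive $s_i$ last between $L$ and $3L$, and they form a walk in the graph. Its edges can be partitioned into simple cycles and one simple path. The path and the two end pieces of $x$ have bounded duration and bounded excess. By Lemma \ref{lem-excess}, the number of cycles with positive excess is then bounded, independently of $x_0$ and $R$.

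For every other cycle, the corresponding arcs of $x$, suitably translated, form a loop with zero excess and bounded duration. This is the exact turnpike property. For large $R$, at least one cycle with zero excess occurs. The loop that was fixed for this cycle is a periodic regime for $\omega$.
\end{proof}

We can now state the two main results.

\begin{thm}\label{thm-kam}
Let $n=2$, assume {\rm(H1)--(H2)}, and let $\bar\omega$ satisfy {\rm(Q)}. There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$, every direction with $|\omega-\bar\omega|\le\eps$ has a periodic regime and the exact turnpike property. On this arc of directions, $1/\lambda_\eps$ is the maximum of finitely many linear forms.
\end{thm}

\begin{proof}
By Theorem \ref{thm-loss}(ii), Proposition \ref{prop-graph} applies with $L_1=1/\eps$. The linear forms are $\omega\mapsto\omega\cdot k/J_\eps(x)$, for the loops $x$ of the finite family.
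\end{proof}

\begin{thm}\label{thm-poly}
Let $n=2$, assume {\rm(H1)--(H2)}, and suppose that $F$ does not depend on $x$. There is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$.

{\rm(i)} Every direction has a periodic regime.

{\rm(ii)} If $K$ contains no line, there is a set of gates that is met by every optimal trajectory of duration $C\eps^{-1/2}$. Every direction has the exact turnpike property, and $B_\eps$ is a polygon whose vertices lie in rational directions.
\end{thm}

\begin{proof}
(ii) By Theorem \ref{thm-loss}(i), every optimal trajectory of duration $L_1=C\eps^{-1/2}$ has a non-transverse time. Theorem \ref{thm-gates} with $L=2L_1+5$ gives the gates, and Proposition \ref{prop-graph} applies to the set of all directions. The set $B_\eps$ has the same support function as the convex hull of finitely many vectors $k/J_\eps(x)$. The two sets are therefore equal.

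(i) Fix $\omega$. If the straight segments avoiding $\partial K$ in the solutions of \eqref{P} have bounded duration, Theorem \ref{thm-loss}(i) and Proposition \ref{prop-graph} apply. Otherwise, integer translates of such segments converge to a line. It lies in $K$, as seen in the proof of Theorem \ref{thm-loss}(i). By Lemma \ref{lem-excess} and lower semicontinuity, all its segments have excess at most $C$. The line avoids the open set $K^c$, so it is not dense in the torus. It thus has a rational direction and is the repetition of a loop. The excess of this loop is non-negative and stays bounded under repetition, so it is zero.
\end{proof}

\begin{rem}
Theorem \ref{thm-poly}{\rm(ii)} applies to $\dot x=u$, $|u|\le1$, when $K^c$ is the union of the open discs of radius $0.4$ centered on $\Z^2$ and of radius $0.2$ centered on $(\frac12,\frac12)+\Z^2$. In general, the boundary of the polygon lies between $(1+\eps)^{-1}F$ and the strongly convex set $F$. Its sides have length $O(\sqrt\eps)$, so there are at least $c\,\eps^{-1/2}$ of them. If the indicator function is replaced by a smooth function, the limit shape is strictly convex {\rm\cite{bangert,carneiro}}. The polygon is thus an effect of the discontinuity.
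\end{rem}

\section{Conclusion}

For convex crisis zones and a small price, the second-order condition for transverse trajectories cannot hold over long times in the two situations of Theorem \ref{thm-loss}. In the plane, the resulting contacts with $\partial K$ make optimal trajectories merge, and the long-run problem reduces exactly to a finite graph. The merging argument is two-dimensional. For $n\ge3$ we prove only the loss of transversality, and we do not know whether the optimal regimes are periodic. Non-convex crisis zones and prices that are not small are also left open.

\end{document}
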